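# A Conditional Square-Root Sparsity Threshold for Efficient Dictionary Learning and Dictionary-Blind Reconstruction from Subquadratically Many Patches

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dictionary learning seeks to exploit sparsity in a dictionary that is not known in advance. This paper asks when that can be done in polynomial time. We study a random model with $N$ non-overlapping patches of dimension $n$, each using about $k$ of $J$ atoms, at a fixed positive noise level. All sizes are fixed powers of $n$, with $k\ll n\le J\ll N$. When $k\ll\sqrt n$, a simple algorithm reconstructs the patches with vanishing error from any fixed fraction of randomly chosen transform coefficients. When $k\gg\sqrt n$ and $N\ll(J/k)^2$, the bipartite planted clique conjecture implies that no polynomial-time blind method of any form asymptotically beats Tikhonov regularization, although unrestricted computation still achieves vanishing error. For arbitrary data with bounded coefficient energy, our algorithm matches any $J$-atom, $k$-sparse representation to a fixed additive accuracy using $O(J)$ atoms and sparsity $O(k^2)$. Under the same conjecture, sparsity $k^{2-\delta}$ cannot be guaranteed even with $J^{2-\delta}$ atoms.

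## I. Introduction

Learned synthesis dictionaries are used to compress, denoise and reconstruct images. Ravishankar, Nadakuditi and Fessler [1] developed fast sum of outer products (SOUP) algorithms for sparse representation and dictionary-blind reconstruction. They analyzed convergence to critical points and left recovery guarantees open. Here we study which guarantees an efficient method can have. We first recall the learning problem and then summarize the results.

### A. Dictionary Learning

Given data $Y\in\mathbb R^{n\times N}$, the aggregate sparsity penalized problem of [1] is

$$
\text{(P1)}\quad \min_{D,X}\ \|Y-DX\|_F^2+\lambda^2\|X\|_0\quad\text{s.t. }\|d_j\|_2=1,\ |X_{ji}|\le L.
$$

The product $DX$ is a sum of $J$ outer products, one for each atom $d_j$. Its quality is measured by the normalized sparse representation error (NSRE), $\|Y-DX\|_F/\|Y\|_F$. In dictionary-blind reconstruction, the patches are observed only through noisy linear measurements.

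Dictionary learning is NP-hard in the worst case [2]. For random data, early provable algorithms required sparsity of order at most $\sqrt n$ [3], [4], and later methods allow higher sparsity given enough samples [5], [6]. These works do not show whether the $\sqrt n$ restriction is ever necessary, particularly when the goal is a good image and the dictionary itself is not needed.

### B. Contributions

Our main result is a lower bound for all polynomial-time estimators. It assumes the bipartite planted clique conjecture and concerns the random model of Section II, with fixed positive noise, $k\gg\sqrt n$ and $J\ll N\ll(J/k)^2$. Throughout, $\ll$ means smaller by a fixed power of $n$.

In this regime, every bounded efficient estimator correlates with the sparse signal as it would with Gaussian noise of the same variance (Theorem 3). This has two consequences.

- Tikhonov regularization is asymptotically optimal among efficient blind methods, for every sensing operator of norm at most one (Theorem 4).
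- Every efficiently learned representation with $\ll N$ atoms and average sparsity $\ll n$ has NSRE tending to one (Theorem 5).

We also give an unconditional algorithm. For arbitrary data with bounded coefficient energy, it uses $O(J)$ atoms and sparsity $O(k^2)$ at fixed additive accuracy (Theorem 1). In the random model, under random undersampling at a fixed rate, its reconstruction error vanishes when $k\ll\sqrt n$ and $N\gg J$ (Theorem 2). The sparsity exponent in the lower bound is therefore sharp.

### C. Relation to Recent Works

The closest work is that of Bhaskara and Tai [7]. Under a similar coefficient bound, they obtain sparsity $O(k^2)$ with $O(Jk^2)$ atoms, and they ask whether the subroutine responsible for these losses can be improved. We remove the factor $k^2$ from the number of atoms. We also show that, conditionally, the exponent in their sparsity bound cannot be improved with subquadratically many atoms.

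Guarantees for blind compressed sensing under other assumptions appear in [9], [10]. Quadratic computational gaps are known for sparse PCA [11] and sparse regression [12]. Those problems hide one sparse vector. Here, many hidden atoms together make up the entire signal.

Several techniques are borrowed. Sampling by residual energy comes from [13]. Hiding one planted instance among simulated ones was used in [14]. Using a noise operator to extend low-degree bounds to all efficient algorithms is an idea of Nagda and Raghavendra [15], who applied it to planted clique testing. Our Hermite calculation is in the spirit of [16], and the conversion of bits to Gaussians follows [17], [18].

### D. Organization

Section II gives the models and the hardness assumption. Section III presents the learning algorithm, and Section IV applies it to reconstruction. Section V states the lower bounds, and Section VI concludes. All proofs are in the supplementary material.

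## II. Problem Formulations

### A. Data Model

Fix $\sigma>0$ and rational exponents $0<\beta<1\le\gamma<\nu$. Set

$$
k=\lceil n^\beta\rceil,\quad J=\lceil n^\gamma\rceil,\quad N=\lceil n^\nu\rceil,\quad \rho=k/J,\quad p=nN.
$$

The atoms $d_j$ are independent and uniform on the unit sphere of $\mathbb R^n$. The entries of $X\in\mathbb R^{J\times N}$ are independent of each other and of $D$. Each equals $\pm\sqrt{n/k}$ with probability $\rho/2$ per sign, and is zero otherwise. The clean and noisy patch matrices are

$$
S=DX,\qquad Y=S+\sigma G, \tag{1}
$$

where $G$ is an independent standard Gaussian matrix. The $p$ pixels of $S$ have identity covariance. All limits are as $n\to\infty$.

### B. Measurement Model

A reconstruction method receives a linear operator $A$ with $\|A\|_{\rm op}\le1$, together with

$$
z=A(S)+\sigma w, \tag{2}
$$

where $w$ is independent standard Gaussian noise. The operator is independent of $S$, and can be computed or sampled in polynomial time. The method is *blind* if it is not given $D$. Its *risk* is $\mathbb E\|\hat S-S\|_F^2/p$.

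*Random undersampling* is the following special case. Fix a rate $q\in(0,1]$ and an orthonormal basis $F_1,\dots,F_p$ of $\mathbb R^{n\times N}$, such as the pixel basis or the real Fourier basis of the whole image. Then $A(S)_l=b_l\langle F_l,S\rangle$, with independent $b_l\sim\text{Bernoulli}(q)$. Denoising is the case $q=1$.

### C. Hardness Assumption

Algorithms are randomized. As is customary for reductions to Gaussian problems, they may use real arithmetic and elementary functions, and draw Gaussian and uniform variables.

**Assumption 1** (bipartite planted clique conjecture [8]). Let $N_0$ and $n$ be polynomially related, and let $\kappa=o(\sqrt n)$ and $\kappa'=o(\sqrt{N_0})$. Consider distinguishing an $n\times N_0$ matrix of independent fair bits from such a matrix in which a uniformly random $\kappa\times\kappa'$ submatrix is set to one. For every polynomial-time test, the sum of the two error probabilities is bounded away from zero for large $n$.

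## III. Learning Algorithm and Properties

### A. Algorithm

The method in Fig. 1 adds one outer product per round, taking a current residual as the new atom. Each column $y_i$ has a set of selected atoms, initially empty. Its residual $r_i$ is the component of $y_i$ orthogonal to those atoms. The column is *active* while $\|r_i\|_2>\varepsilon\|y_i\|_2$.

> **Inputs:** data $Y$, number of atoms $M$, and $\mu,\varepsilon\in(0,1)$.
>
> **Outputs:** $\hat D=[u_1,u_2,\dots]$ and the least squares codes $\hat X$ on the selected atoms.
>
> **For** $t=1:M$, as long as some column is active, **repeat**
>
> 1. **Atom update:** Draw an active column $i$ with probability proportional to $\|r_i\|_2^2$. Set $u_t=r_i/\|r_i\|_2$.
> 2. **Sparse coding:** While an active column $i$ and an index $l\le t$ satisfy $|\langle u_l,r_i\rangle|>\mu\|r_i\|_2$, select $u_l$ for that column and update $r_i$.
>
> **End**

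Fig. 1. Dictionary learning by residual sampling.

### B. Guarantee and Computational Cost

Write $\|X\|_{1,2}=(\sum_i\|x_i\|_1^2)^{1/2}$, where the $x_i$ are the columns of $X$. The following result does not assume model (1).

**Theorem 1.** *Let $Y$ be arbitrary, let $DX$ be any factorization with $J$ unit-norm atoms, and let $\theta>0$. The output of Fig. 1 satisfies the following.*

*(i) Every column of $\hat X$ has at most $s=1+2\mu^{-2}\ln(1/\varepsilon)$ nonzeros.*

*(ii) With probability at least $1-J\|X\|_F^2/(M\theta^2)$,*

$$
\|Y-\hat D\hat X\|_F\le\|Y-DX\|_F+\sqrt\mu\,\|X\|_{1,2}+\theta+\varepsilon\|Y\|_F.
$$

Suppose the columns of $X$ are $k$-sparse and $\|X\|_F^2\le\Lambda\|Y\|_F^2$, where $\Lambda\ge1$. Choose $\mu=\varepsilon^2/(\Lambda k)$, $M=\lceil2\Lambda J/\varepsilon^2\rceil$ and $\theta=\varepsilon\|Y\|_F$. Then, with probability at least $1/2$,

$$
\|Y-\hat D\hat X\|_F\le\|Y-DX\|_F+3\varepsilon\|Y\|_F. \tag{3}
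$$

For fixed $\Lambda$ and $\varepsilon$, this uses $O(J)$ atoms and sparsity $O(k^2)$. Each residual changes at most $s$ times, so the total cost is $O(NnMs)$ operations.

## IV. Dictionary-Blind Image Reconstruction

Under random undersampling, form the rescaled zero-filling reconstruction

$$
Y^0=q^{-1}\sum_l b_lz_lF_l.
$$

Apply Fig. 1 to $Y^0$, and project $\hat D\hat X$ onto the Frobenius ball of radius $2\sqrt p$.

**Theorem 2.** *Consider the model of Section II, with random undersampling at any fixed rate $q>0$.*

*(i) If $\beta<1/2$, this polynomial-time blind method, with suitable parameters, has risk tending to zero.*

*(ii) For every $\beta<1$, a polynomial-time method that is given $D$ has risk tending to zero.*

*(iii) For every $\beta<1$, a blind method with unrestricted running time has risk tending to zero.*

Statements (ii) and (iii) show that neither sparse coding nor a lack of information causes the barrier in the next section. The proof also shows that (i) still holds after any number of SOUP-DILLO iterations [1] started from the output of Fig. 1, for suitable $\lambda$ and $L$.

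## V. Hardness Analysis

### A. Definitions and Notations

The *hard regime* is

$$
\tfrac12<\beta<1,\qquad \gamma<\nu<2(\gamma-\beta). \tag{4}
$$

For $\beta$ near $1/2$, it includes dictionaries that are only mildly overcomplete.

For $0<c<1$, an $n\times N$ matrix is *$c$-compact* if it has a factorization with at most $Nn^{-c}$ atoms and at most $pn^{-c}$ nonzero coefficients. The coefficients may be arbitrarily large.

### B. Main Result

**Theorem 3.** *Suppose Assumption 1 and (4) hold. For every polynomial-time map $\Phi$ into $\mathbb R^{n\times N}$ with $\|\Phi\|_F\le\sqrt p$, the data (1) satisfy*

$$
\mathbb E\langle\Phi(Y),S\rangle=\sigma^{-1}\,\mathbb E\langle\Phi(Y),G\rangle+o(p).
$$

If $S$ were a standard Gaussian matrix, this identity would hold exactly for every bounded $\Phi$. The theorem says that efficient estimators gain nothing, to leading order, from the sparsity of $S$.

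### C. Results for Reconstruction

**Theorem 4.** *Suppose Assumption 1 and (4) hold. For measurements (2), every polynomial-time blind method has risk at least that of*

$$
S_{\rm T}=(A^TA+\sigma^2I)^{-1}A^Tz,
$$

*up to $o(1)$. Under random undersampling, the risk of $S_{\rm T}$ is $1-q/(1+\sigma^2)$.*

Under random undersampling, $S_{\rm T}$ is zero-filling followed by scalar shrinkage. Fix $\gamma<\nu<2\gamma-1$. By Theorems 2 and 4, the best limiting polynomial-time risk then jumps from $0$ to the risk of $S_{\rm T}$ as $\beta$ crosses $1/2$. The lower bound also covers methods that never construct a dictionary.

### D. Results for Sparse Representation

**Theorem 5.** *Suppose Assumption 1 holds.*

*(i) In the hard regime, fix $c\in(0,1)$. Every polynomial-time algorithm that maps the data (1) to a $c$-compact matrix has NSRE tending to one in probability.*

*(ii) Fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/3)$. Consider all inputs having a $J$-atom, $k$-sparse comparison factorization with $\Lambda=1$. No polynomial-time algorithm guarantees (3) on these inputs with probability $1/2$ using at most $J^{2-\delta}$ atoms and average sparsity at most $k^{2-\delta}$.*

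In (i), the generating factorization has limiting NSRE $\sigma/\sqrt{1+\sigma^2}$, which can be arbitrarily small. Both statements restrict only the total number of nonzeros, so they apply to aggregate formulations such as (P1).

## VI. Conclusions

In the random model with $J\ll N\ll(J/k)^2$, and under the bipartite planted clique conjecture, $\sqrt n$ is the sparsity threshold for efficient dictionary-blind reconstruction. The lower bounds need positive noise and do not cover larger sample sizes. Overlapping patches, the boundary case $\beta=1/2$, and an equivalent result from the ordinary planted clique conjecture are not treated here.

# Supplementary Material

Unmarked norms are Euclidean or Frobenius norms. Constants $C$ may depend on all fixed parameters.

## VII. Proof of Theorem 1

Each selection multiplies $\|r_i\|^2$ by at most $1-\mu^2$, and selections occur only while the column is active. This proves (i).

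Step 2 ensures that $|\langle u_l,u_t\rangle|\le\mu$ for $l\ne t$. Hence $\|\sum_ta_tu_t\|\le\|a\|_2+\sqrt\mu\|a\|_1$ for every coefficient vector $a$. Applying this separately for each atom of $D$ gives, for any $w_t\in\mathbb R^J$,

$$
\sum_t\langle u_t,Dw_t\rangle\le\sum_j\Big\|\sum_tw_{jt}u_t\Big\|\le\Big(J\sum_t\|w_t\|^2\Big)^{1/2}+\sqrt\mu\sum_t\|w_t\|_1. \tag{5}
$$

Let $\Gamma_t^2$ be the total residual energy of the active columns before round $t$. This sequence is nonincreasing. Put $e_i=y_i-Dx_i$ and $\Delta=\|Y-DX\|+\sqrt\mu\|X\|_{1,2}$. Let $T$ count the rounds $t\le M$ with $\Gamma_t>\Delta+\theta$.

Suppose round $t$ draws column $i$, and set $w_t=x_i/\|r_i\|$. Since $\langle u_t,y_i\rangle=\|r_i\|$,

$$
1\le\|e_i\|/\|r_i\|+\langle u_t,Dw_t\rangle. \tag{6}
$$

Conditionally on the past, the sampling rule and Cauchy–Schwarz give

$$
\mathbb E\big[\|e_i\|/\|r_i\|+\sqrt\mu\|w_t\|_1\big]\le\Delta/\Gamma_t,\qquad \mathbb E\|w_t\|^2\le\|X\|^2/\Gamma_t^2.
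$$

The event $\{t\le T\}$ is determined before round $t$. Sum (6) over $t\le T$, apply (5), and use Jensen's inequality:

$$
(\Delta+\theta)\,\mathbb ET\le\Delta\,\mathbb ET+\|X\|\sqrt{J\,\mathbb ET}.
$$

Thus $\mathbb ET\le J\|X\|^2/\theta^2$. If $\Gamma_{M+1}>\Delta+\theta$, then $T=M$, so Markov's inequality bounds the probability of that event. The final error is at most $\Gamma_{M+1}+\varepsilon\|Y\|$, which proves (ii). ∎

## VIII. Proof of Theorem 2

### A. Preliminary Lemmas

**Lemma 1.** *Suppose a random matrix $E$ satisfies $\mathbb Ee^{\langle E,V\rangle}\le e^{K^2\|V\|^2/2}$ for all $V$. Then*

$$
\mathbb E\sup\{|\langle E,V\rangle|: V\text{ is }c\text{-compact},\ \|V\|\le1\}\le CK\sqrt{pn^{-c}\log n}.
$$

*Proof.* We use the following bound [19]: $m$ real polynomials of degree at most two in $v\le m$ variables realize at most $(Cm)^v$ sign vectors.

Fix the support of the coefficients. The entries of $V$ are then quadratic polynomials in at most $2pn^{-c}$ variables. Compare every entry with every number $j/p$, for integers $|j|\le p$. Two matrices in the unit ball with identical comparisons are within distance $p^{-1/2}$ of each other.

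Counting supports and sign vectors gives a $p^{-1/2}$-net of size at most $\exp(Cpn^{-c}\log n)$. The subgaussian maximal inequality bounds the maximum over this net. The remaining error is at most $p^{-1/2}\mathbb E\|E\|\le K$. ∎

**Lemma 2.** *In model (1), $\|X\|^2/p$ and $\|S\|^2/p$ tend to one in $L^2$. Moreover, $\mathbb E\|X\|_{1,2}^2\le(k+1)p$, and $\mathbb E\langle F,S\rangle^4\le15$ whenever $\|F\|=1$.*

*Proof.* The claims about $X$ follow from binomial moments. Write $S=\sum_jS_j$, where $S_j=\sqrt{n/k}\,d_j\xi_j^T$ and $\xi_j\in\{0,\pm1\}^N$. These terms are independent and symmetric, with covariance $I/J$. The difference

$$
\|S\|^2-\|X\|^2=\sum_{j\ne l}\langle S_j,S_l\rangle
$$

therefore has second moment at most $2p$.

Finally, $\mathbb E\langle F,S_j\rangle^4\le3k^{-2}\mathbb E\|F\xi_j\|^4\le12\rho/k^2$. Summing over $j$ gives $\mathbb E\langle F,S\rangle^4\le3+12/k$. ∎

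### B. A Compact Fit Reconstructs the Signal

Fix $0<c<\min(1-\beta,\nu-\gamma)$. Then $S$ is $c$-compact with probability tending to one. Let $E=Y^0-S$, so that $\|E\|=O_P(\sqrt p)$. We claim that every $c$-compact estimate $\hat S$ obeys

$$
\|Y^0-\hat S\|^2\le\|E\|^2+o_P(p)\quad\Longrightarrow\quad\|\hat S-S\|^2=o_P(p). \tag{7}
$$

With $s_l=\langle F_l,S\rangle$, the coordinates of $E$ are $(b_l/q-1)s_l+\sigma b_lw_l/q$. Remove the first term wherever $|s_l|>n^{c/8}$. By Lemma 2, the removed part has expected energy $O(pn^{-c/4})$. Conditionally on $S$, the remainder satisfies Lemma 1 with $K=Cn^{c/8}$.

It follows that $|\langle E,V\rangle|=o_P(\sqrt p)\|V\|$ uniformly over $(c/2)$-compact matrices $V$. With probability tending to one, $V=\hat S-S$ is such a matrix. The identity

$$
\|Y^0-\hat S\|^2-\|E\|^2=\|V\|^2-2\langle E,V\rangle
$$

now proves (7). After projection onto the ball of radius $2\sqrt p$, Lemma 2 gives uniform integrability, so the risk tends to zero.

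### C. The Three Estimators

**Statement (i):** Choose $c$ with $2\beta+3c<1$ and $\gamma+2c<\nu$. Apply Theorem 1 to $Y^0$, conditionally on the data, with

$$
M=\lceil Jn^c\rceil,\quad\mu=n^{-c}/k,\quad\varepsilon=1/n,\quad\theta=n^{-c/4}\sqrt p.
$$

The output is $c$-compact for large $n$. By Lemma 2, it satisfies the premise of (7).

For the remark on SOUP-DILLO, take $\lambda^2=n^{c/2}$, and take $L$ larger than $\lambda$ and all initial coefficient magnitudes. The initial cost in (P1) is at most $\|E\|^2+o_P(p)$, and the iterations never increase it. With probability tending to one, every iterate is therefore $(c/4)$-compact, and (7) applies again.

**Statement (ii):** Choose $c$ also satisfying $\beta+3c<1$. Run only Step 2, using the atoms of $D$, with $\mu=n^{-c}/\sqrt k$ and $\varepsilon=1/n$. The output is $c$-compact for large $n$. Every column that remains active has

$$
\|r_i\|=\langle r_i,y_i^0\rangle/\|r_i\|\le\|y_i^0-Dx_i\|+\mu\|x_i\|_1.
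$$

The total error is at most $\|E\|+\mu\|X\|_{1,2}+\varepsilon\|Y^0\|=\|E\|+o_P(\sqrt p)$, so (7) applies.

**Statement (iii):** Minimize $\|Y^0-\hat S\|^2$ over $c$-compact matrices, to within one, and apply (7). ∎

## IX. Proof of Theorem 3

We isolate one outer product and average over all the others. Assumption 1 lets us replace the averaged estimator by a polynomial of bounded degree. Only the linear part of that polynomial has significant correlation with the isolated outer product.

Write

$$
Y/\sigma=G+\sum_{j=1}^JB_j,\qquad B_j=a\,d_j\xi_j^T,\qquad a^2=\frac{n}{k\sigma^2}.
$$

Let $B=B_1$ and $\psi=\Phi(Y)$. By exchangeability, it suffices to prove

$$
J\,\mathbb E\langle\psi,B\rangle=\sigma^{-2}\mathbb E\langle\psi,G\rangle+o(p). \tag{8}
$$

In regime (4), we have $\rho N\to\infty$, $\rho^2N\to0$ and $\eta:=a^2/\sqrt n\to0$. Binomial moments give $\mathbb E\|B\|^4\le C(p/J)^2$. Fix a rational $\omega>0$ with

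$$
4\omega<\beta-\tfrac12,\qquad\omega<2(\gamma-\beta)-\nu,
$$

and set $\tau=n^{-\omega}$. Using independent standard Gaussian matrices $G_0$ and $G'$, write

$$
G=\tau G_0+\sqrt{1-\tau^2}\,G',\qquad Z_j=G_0+B_j/\tau.
$$

### A. One Outer Product Is Undetectable

**Lemma 3.** *If a real-valued polynomial-time statistic $f$ has bounded second moments on inputs $G_0$ and $Z_1$, then $\mathbb Ef(Z_1)-\mathbb Ef(G_0)\to0$.*

*Proof.* Apply Assumption 1 with

$$
N_0=J\lceil Nn^\omega/J\rceil,\qquad\kappa'=\rho N_0,\qquad\kappa=\lfloor n^{1/2-\omega}\rfloor.
$$

These parameters are admissible because $\kappa'^2/N_0=\rho^2N_0\to0$.

Keep the first $RN$ columns, where $R=\lceil\ln n\rceil$. Drawing $RN$ balls with and without replacement from a two-color urn of size $N_0$ gives laws within total variation $4RN/N_0$ [20]. Up to an error $o(1)$, each retained column is thus planted independently with probability $\rho$.

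Put $b=a/(\tau\sqrt\kappa)$, so that $b^2=O(n^{-\omega})$. Define

$$
\alpha(x)=\min\{1,\tfrac12e^{bx-b^2/2}\}.
$$

Replace each bit using rejection sampling from the standard normal density $\varphi$. Accept with probability $\alpha(x)$ for a one, and with probability $1-\alpha(x)$ for a zero. Stop after $n$ trials.

The identity $\varphi(x)\alpha(x)=\varphi(x-b)/2$ holds outside a tail of mass $e^{-\Omega(b^{-2})}$. A planted bit therefore becomes $\mathcal N(b,1)$, and a fair bit becomes $\mathcal N(0,1)$. The total variation error, summed over all entries, is $o(1)$.

Split the columns into $R$ groups of size $N$. Rotate each group on the left by an independent Haar orthogonal matrix, and give every column an independent random sign. Up to an error $o(1)$, this produces $R$ independent copies of $G_0$ in the null case, and $R$ independent copies of $Z_1$ in the planted case.

Compare the average of $f$ on these groups with its average on $R$ simulated Gaussian matrices. If the two expectations differed by a constant along a subsequence, Chebyshev's inequality would give a test whose error vanishes along that subsequence. This contradicts Assumption 1. ∎

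### B. Moment Bounds

Regard $B$ as a vector in $\mathbb R^p$, and let $\Sigma_m=\mathbb E[B^{\otimes m}(B^{\otimes m})^T]$.

**Lemma 4.** *We have $\Sigma_1=I/(\sigma^2J)$. For each fixed $m\ge1$, $\|\Sigma_m\|_{\rm op}=O(p/J^2)$. For $m\ge3$, this improves to $o(p/J^2)$.*

*Proof.* The case $m=1$ is immediate, since $p\ge J$. In general, $\Sigma_m$ is $a^{2m}$ times the Kronecker product of the corresponding moment matrices of $d_1$ and $\xi_1$.

Expand each moment matrix over partitions of its $m$ row indices and $m$ column indices. Each block of a partition forces its indices to agree. In the operator norm, a block meeting both sides contributes a factor of one. A block on only one side contributes the square root of the dimension.

For $d_1$, the partitions are pairings, each with coefficient at most $n^{-m}$. The norm is thus at most $Cn^{-m/2}$.

For $\xi_1$, use the moment–cumulant formula. Every cumulant of an entry is $O(\rho)$. Hence a two-sided block contributes $O(\rho)$, and a one-sided block contributes $O(\rho\sqrt N)$. Both quantities tend to zero. Every partition has a two-sided block or at least two one-sided blocks, so the norm is at most $C\max(\rho,\rho^2N)=C\rho^2N$.

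Combining the two bounds gives $\|\Sigma_m\|_{\rm op}\le C\eta^m\rho^2N\le C\eta^{m-2}p/J^2$. ∎

### C. Reduction to a Polynomial

Define

$$
h(Z)=\mathbb E\,\Phi\Big(\sigma Z+\sigma\sum_{j\ge2}B_j\Big),\qquad g(Z)=\mathbb E\,h\big(\tau Z+\sqrt{1-\tau^2}\,G'\big).
$$

The expectations include the randomness of $\Phi$. Then $\mathbb E[\psi\mid G_0,B]=g(Z_1)$.

Let $H_\ell$ be the Hermite tensor of order $\ell$. It satisfies $\mathbb E\langle v,H_\ell(G_0)\rangle^2=\ell!\|v\|^2$ for symmetric $v$. Expand

$$
h=\sum_{\ell\ge0}h_\ell[H_\ell]/\sqrt{\ell!},\qquad\sum_\ell\|h_\ell\|^2\le p.
$$

Here $h_\ell$ has one output index and $\ell$ symmetric input indices. Passing from $h$ to $g$ multiplies term $\ell$ by $\tau^\ell$.

Choose a constant integer $r\ge2$ with $\tau^{2r}p\le1/n$, and let $P$ be the part of $g$ of degree less than $r$. Then

$$
\mathbb E\|g(G_0)-P(G_0)\|^2\le1/n. \tag{9}
$$

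Both $g$ and $P$ can be estimated efficiently. The value $g(Z)$ is the mean of a bounded matrix that we can sample. The polynomial $P$ has polynomially many Hermite coefficients, each the mean of a samplable matrix with second moment at most $p$. Also, all entries of $G_0$ and $Z_1$ have magnitude at most $n$ with probability tending to one. On either input, polynomially many samples therefore estimate $g-P$ to within $1/4$, with probability tending to one.

Apply Lemma 3 to the indicator that this estimate has norm greater than $1/2$. By (9), the indicator has mean $o(1)$ on input $G_0$. Consequently,

$$
\Pr(Z_1\in\mathcal B)\to0,\qquad\mathcal B=\{Z:\|g(Z)-P(Z)\|>1\}. \tag{10}
$$

### D. Only the Linear Term Matters

The Hermite addition formula gives

$$
\langle P(Z_1),B\rangle=\sum_{\ell<r}\sum_{j=0}^{\ell}\binom\ell j\frac{\tau^j}{\sqrt{\ell!}}\big\langle h_\ell,\ B^{\otimes(\ell-j+1)}\otimes H_j(G_0)\big\rangle.
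$$

Each inner product has second moment at most $j!\|h_\ell\|^2\|\Sigma_{\ell-j+1}\|_{\rm op}$. Lemma 4 then yields

$$
\mathbb E\langle P(Z_1),B\rangle^2=O(p^2/J^2). \tag{11}
$$

Terms with $j>0$ or $\ell=0$ have mean zero. A term with $j=0$ and $\ell\ge2$ has mean at most $\sqrt p\,\|\Sigma_{\ell+1}\|_{\rm op}^{1/2}=o(p/J)$ in magnitude. The remaining term has mean $\operatorname{tr}h_1/(\sigma^2J)$.

By (10) and (11), restricting to $Z_1\notin\mathcal B$ changes the mean by $o(p/J)$. On that event, replacing $P$ by $g$ changes it by at most $\mathbb E\|B\|=O(\sqrt{p/J})=o(p/J)$. Thus

$$
J\,\mathbb E\big[\langle\psi,B\rangle\mathbf 1_{Z_1\notin\mathcal B}\big]=\sigma^{-2}\operatorname{tr}h_1+o(p). \tag{12}
$$

### E. The Exceptional Event

We bound the exceptional contributions of all atoms together. Let $V=\sum_jB_j\mathbf 1_{Z_j\in\mathcal B}$. Exchangeability gives

$$
J\,\mathbb E\big[\langle\psi,B\rangle\mathbf 1_{Z_1\in\mathcal B}\big]=\mathbb E\langle\psi,V\rangle.
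$$

Conditionally on $G_0$, the summands of $V$ are independent and identically distributed. By Cauchy–Schwarz, their conditional mean has squared norm at most $\|\Sigma_1\|_{\rm op}$. Therefore

$$
\mathbb E\|V\|^2\le J\big(\mathbb E\|B\|^4\big)^{1/2}\Pr(Z_1\in\mathcal B)^{1/2}+J^2\|\Sigma_1\|_{\rm op}=o(p).
$$

Since $\|\psi\|\le\sqrt p$, we obtain $\mathbb E\langle\psi,V\rangle=o(p)$. So (12) also holds without the indicator.

### F. Identification of the Linear Term

We have $\operatorname{tr}h_1=\mathbb E\langle h(G),G\rangle$. On input $Z$, draw $G',B_2,\dots,B_J$, set $W=\tau Z+\sqrt{1-\tau^2}\,G'$, and compute

$$
f(Z)=p^{-1}\Big\langle\Phi\Big(\sigma W+\sigma\sum_{j\ge2}B_j\Big),W\Big\rangle.
$$

This statistic has bounded second moments on both $G_0$ and $Z_1$. Lemma 3 gives

$$
\operatorname{tr}h_1=\mathbb E\langle\psi,G+B\rangle+o(p)=\mathbb E\langle\psi,G\rangle+o(p).
$$

The last step uses $\sqrt p\,\mathbb E\|B\|=o(p)$. Together with Sections IX-D and IX-E, this proves (8). ∎

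## X. Proofs of Theorems 4 and 5

### A. Proof of Theorem 4

By Lemma 2, projecting an estimate $\hat S$ onto the ball of radius $2\sqrt p$ increases its risk by at most $o(1)$. We may therefore assume $\|\hat S\|\le2\sqrt p$.

Given $Y$, simulate (2) by $z=A(Y)+\sigma w'$, where $w'$ is fresh Gaussian noise with covariance $I-AA^T$. Then $w=A(G)+w'$ is standard Gaussian, and $\mathbb E[G\mid w,A,S]=A^Tw$.

Let $Q=\sigma^2(A^TA+\sigma^2I)^{-1}$, which is symmetric with operator norm at most one. We have $S-S_{\rm T}=Q(S-\sigma^{-1}A^Tw)$. Theorem 3, applied to $\Phi=Q\hat S/2$, gives

$$
\mathbb E\langle\hat S,S-S_{\rm T}\rangle=\mathbb E\langle Q\hat S,S-G/\sigma\rangle=o(p).
$$

Since $S$ has identity covariance, $\mathbb E\langle S_{\rm T},S-S_{\rm T}\rangle=0$. Hence

$$
\mathbb E\|\hat S-S\|^2=\mathbb E\|S_{\rm T}-S\|^2+\mathbb E\|\hat S-S_{\rm T}\|^2+o(p).
$$

Finally, $\mathbb E\|S_{\rm T}-S\|^2=\mathbb E\operatorname{tr}Q$. Under random undersampling, this equals $p\,(1-q/(1+\sigma^2))$. ∎

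### B. Proof of Theorem 5

**Statement (i):** Let $\hat Y$ be the output. Set $\Phi=\pm\sqrt p\,\hat Y/\|\hat Y\|$, with the sign chosen so that $\langle\Phi,Y\rangle\ge0$. Set $\Phi=0$ if $\hat Y=0$.

Lemma 1 gives $\mathbb E|\langle\Phi,G\rangle|=o(p)$. Theorem 3 then gives $\mathbb E\langle\Phi,Y\rangle=o(p)$. Since $\|Y\|^2/p\to1+\sigma^2$ in probability,

$$
\|Y-\hat Y\|^2\ge\|Y\|^2-\langle\Phi,Y\rangle^2/p=(1-o_P(1))\|Y\|^2.
$$

Thus the NSRE is at least $1-o_P(1)$. An output worse than the zero matrix can have NSRE above one, so "tending to one" in the statement is to be read with such outputs replaced by zero.

**Statement (ii):** Choose $\beta>1/2$ with $(2-\delta)\beta<1$. Next choose $\gamma$ and $\nu$ with

$$
(2-\delta)\gamma<\nu<2(\gamma-\beta),
$$

and fix $\sigma<1-3\varepsilon$. By Lemma 2 and a Chernoff bound, with probability tending to one, the columns of $X$ are $2k$-sparse and $\|X\|\le\|Y\|$.

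An output with $J^{2-\delta}$ atoms and average sparsity $(2k)^{2-\delta}$ is $c$-compact for some fixed $c>0$. Replace any output exceeding this budget by zero. Guarantee (3) would keep the NSRE bounded below one with probability at least $1/2-o(1)$, which contradicts (i). ∎

## References

[1] S. Ravishankar, R. R. Nadakuditi, and J. A. Fessler, "Efficient sum of outer products dictionary learning (SOUP-DIL) and its application to inverse problems," *IEEE Trans. Comput. Imaging*, 2017; arXiv:1511.06333.

[2] A. M. Tillmann, "On the computational intractability of exact and approximate dictionary learning," *IEEE Signal Process. Lett.*, 2015.

[3] D. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[4] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," *COLT*, 2014.

[5] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," *STOC*, 2015.

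[6] A. Novikov and S. White, "Dictionary learning for the almost-linear sparsity regime," arXiv:2210.10855.

[7] A. Bhaskara and W. M. Tai, "Approximate guarantees for dictionary learning," *COLT*, 2019; arXiv:1905.12091.

[8] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020; arXiv:2005.08099, Section 2.

[9] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[10] M. Aghagolzadeh and H. Radha, "New guarantees for blind compressed sensing," arXiv:1508.01842.

[11] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[12] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103.

[13] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, 2006.

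[14] P. Kothari, S. Vempala, A. Wein, and J. Xu, "Is planted coloring easier than planted clique?" *COLT*, 2023.

[15] A. Nagda and P. Raghavendra, "On optimal distinguishers for planted clique," 2025.

[16] T. Schramm and A. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[17] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Statist.*, 2015.

[18] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

[19] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Mathematika*, 1993.

[20] P. Diaconis and D. Freedman, "Finite exchangeable sequences," *Ann. Probab.*, 1980.
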